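# Deterministic Abstraction Sampling in Graphical Models of Bounded Arity

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that importance sampling over graphical models can be derandomized with polynomial overhead when the factors have bounded arity and the proposal has bounded treewidth. The model's own treewidth, degrees and domain sizes are unrestricted. The algorithm is a form of abstraction sampling that selects representatives greedily, using inner products between subproblems. These inner products are partition functions of lower arity, so the algorithm can compute them recursively.

Two further results follow. The acceptance probability of a polynomial threshold function of fixed degree can be approximated within additive error $\varepsilon$ deterministically, in time polynomial in the input length and $1/\varepsilon$. On graphs of unbounded degree, there are deterministic fully polynomial approximation schemes for the hard-core model below the uniqueness threshold and for the Ising model under Dobrushin's condition, each with any fixed relative slack.

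## 1 INTRODUCTION

Suppose that a few thousand importance samples estimate a partition function well, while the model is far too wide for exact inference. Can a deterministic search do the same with comparable effort? Bounds obtained by search are certain, but they usually improve only as the search accounts for the mass of the tree. When that mass is spread over exponentially many different subproblems, sampling seems to have an exponential advantage. This contrast motivates hybrid schemes such as that of [Lou et al., 2017].

Abstraction Sampling [Broka et al., 2018], which builds on [Knuth, 1975] and [Chen, 1992], lies between the two approaches. It groups search nodes into abstract states and keeps a random weighted representative of each. Its authors leave open how to design abstractions that make a small sample, or *probe*, accurate. They prove that a probe is exact when merged nodes have identical subproblems. In a wide model, however, there may be no two nodes whose subproblems are even close.

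We ask less of the representatives: their *average* should be close to the average of the nodes they replace. Closeness is measured in a Hilbert space in which a node is described only by the factors it has already touched. Each such factor has lost a variable, so comparing two nodes is an inference problem of smaller arity. This gives a recursion whose depth is the arity, whatever the width of the model.

**Our Contributions.** All our algorithms are deterministic, and none relies on a complexity assumption.

1. For every fixed $r$, we approximate the expectation of a product of complex factors of modulus at most one and arity at most $r$, under any tree-structured distribution. The error is an additive $\varepsilon$, and the time is polynomial in the input length and $1/\varepsilon$ (Theorems 1 and 2).
2. For bounded arity and proposals of bounded treewidth, we match the accuracy of $K$ importance samples, up to a factor $1+\varepsilon$, in time polynomial in the input length, $K$ and $1/\varepsilon$. No bound on the weights or their variance is needed (Theorem 3). Extending this to all Bayesian network proposals would derandomize promise-BPP (Proposition 1).
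3. We obtain fully polynomial additive approximation for polynomial threshold functions of any fixed degree (Theorem 4).
4. We replace the bounded-degree assumption in polynomial-time interpolation by a bound on the total interaction at each variable (Theorem 5). We also approximate the hard-core partition function at $\lambda\le(1-\delta)\lambda_c(\Delta)$ with an exponent independent of the degree $\Delta$ (Theorem 6).

**Earlier work.** Deterministic additive approximation in fully polynomial time was known in special cases. These include Boolean formulas of bounded clause width [Trevisan, 2004], phases of low-degree polynomials over a fixed finite field [Viola, 2009], and densities of a fixed subgraph [Fox et al., 2017]. Dagum and Luby [1997] derandomize a variant of likelihood weighting in time $2^{(\log n)^c}$, where $c$ depends on the depth of the network.

For threshold functions, the linear case is fully polynomial [Gopalan et al., 2011]. For degree $r$, De and Servedio [2014] obtain time $O_{r,\varepsilon}(1)\cdot\mathrm{poly}(n^r)$, which is not polynomial in $1/\varepsilon$.

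The deterministic schemes of Weitz [2006] and of Patel and Regts [2017] have exponents that grow with $\log\Delta$. The Ising algorithm of Barvinok and Barvinok [2021] is quasi-polynomial. To our knowledge, the polynomial bounds below are new in each of these settings.

Several ingredients are borrowed.

- Our selection rule is the greedy form of Maurey's lemma [Jones, 1992], also known as kernel herding [Chen et al., 2010].
- The closest algorithm is sequential kernel herding [Lacoste-Julien et al., 2015]. It applies herding in a particle filter, with a supplied kernel and regularity assumptions on the model.
- Bhattacharyya et al. [2026] compress assignments from the leaves of a tree upward, using randomness and low-dimensional features.
- Using Cauchy–Schwarz to lower a degree goes back to Weyl. It is central in [Babai et al., 1992] and [Viola, 2009].

The new step is to derive from the model a kernel that controls the error and that the same algorithm can evaluate.

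## 2 BACKGROUND

A graphical model has variables $X_1,\dots,X_n$ with finite domains $D_i$ of size at most $d$, and factors $\psi_\alpha$ with scopes $\alpha$. Its *arity* is the largest size of a scope. We write $f=\prod_\alpha\psi_\alpha$, and the partition function is $Z=\sum_x f(x)$.

Factors are given as tables of rationals, or of complex numbers with rational parts. The input length in bits is $N$, and $0<\varepsilon\le1$. A deterministic algorithm that finds $\log Z$ within $\varepsilon$ in time $\mathrm{poly}(N,1/\varepsilon)$ is an *FPTAS*.

**Importance sampling.** Given a proposal $q$, the weight of $x\sim q$ is $W(x)=f(x)/q(x)$. The estimator $\hat Z_K$ is the mean of $K$ independent weights.

We reduce all our queries to the following problem.

**DEFINITION 1 (unit instance)** *A unit instance consists of:*

- *a rooted tree with $n$ non-root nodes, each carrying a variable, whose root carries a variable with a single value;*
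- *a distribution $q(x)=\prod_i q_i(x_i\mid x_{pa(i)})$ on this tree;*
- *complex factors with $|\psi_\alpha|\le1$.*

*Its value is $I=E_q[f]$.*

The scopes need have no relation to the tree. In particular, $q$ may be a product distribution while the primal graph is complete.

We also use entries such as $e^{i\theta}$. Replacing each of $m$ factors by a rational one in the unit disc, within distance $\eta/m$, changes $I$ by at most $\eta$. We leave this rounding implicit.

## 3 DETERMINISTIC ABSTRACTION SAMPLING

**A Motivating Example.** Let $q$ be uniform and let $f=\prod_{i<j}\psi_{ij}$, with entries in $[0,1]$. A node at level $t$ of the OR tree is a prefix $s$. For a suffix $\xi$, write
$$f(s,\xi)=\phi_s(\xi)\,g(\xi),$$
where $\phi_s$ collects the factors that touch the prefix.

The value of the node is $\langle\phi_s,g\rangle=E_\xi[\phi_s g]$. This is hard to compute, because $g$ contains all the interactions among the unassigned variables. But $g$ is the same for every node of the level, and $\|g\|\le1$. It is therefore enough to preserve the average of the vectors $\phi_s$.

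The inner products between these vectors do not involve $g$, and they factorize:
$$\langle\phi_s,\phi_{s'}\rangle=\prod_{i<j\le t}\psi_{ij}(s_i,s_j)\psi_{ij}(s'_i,s'_j)\ \prod_{j>t}E_{x_j}\prod_{i\le t}\psi_{ij}(s_i,x_j)\psi_{ij}(s'_i,x_j).$$
From them we can choose $M$ representatives with error $O(M^{-1/2})$, expand those, and repeat. For arity three the inner products are values of pairwise models, which we have just seen how to approximate.

### 3.1 THE ALGORITHM

For a tree-structured $q$ we work from the leaves upward. The abstraction is the context of a node *in the proposal*, which is a single value $c\in D_i$. Each abstract state keeps $M$ representatives.

The *live* nodes form a subtree containing the root. Each live node $i$ owns a block $B_i$ of nodes that are no longer live. For every $c\in D_i$ it holds a list $L_i(c)$ of $M$ assignments to $B_i$. These data define a distribution $\hat q$ on full configurations:

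- draw the live variables from their marginal under $q$;
- for each live $i$, draw an independent uniform index $J_i\in\{1,\dots,M\}$;
- assign $L_i(X_i)[J_i]$ to $B_i$.

A step absorbs a live leaf $j$ into its parent $i$. Fix $X_i=c$. The *candidates* and their probabilities are
$$y=\big(L_i(c)[a],\ b,\ L_j(b)[a']\big),\qquad p_y=q_j(b\mid c)/M^2, \tag{1}$$
indexed by $1\le a,a'\le M$ and $b\in D_j$.

Let $C=\{i,j\}\cup B_i\cup B_j$. Let $\xi$ consist of the pairs $(X_k,J_k)$ for the other live nodes $k$. Define
$$\phi_y(\xi)=\prod_{\alpha\cap C\ne\emptyset}\psi_\alpha(c,y,\xi),\qquad G(y,y')=\operatorname{Re}E\big[\phi_y(\xi)\overline{\phi_{y'}(\xi)}\ \big|\ X_i=c\big]. \tag{2}$$
We will show that the expectation in (2) is the value of a unit instance $\mathcal I_{c,y,y'}$ of arity at most $r-1$.

**Algorithm 1: DAS$(\mathcal I,r,\varepsilon)$**

**Require:** A unit instance $\mathcal I$ of arity at most $r$.
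**Ensure:** An estimate $\hat I$.

1. If $r\le1$ or $n=0$, return $I$, computed by variable elimination.
2. Set $M=\lceil8n^2/\varepsilon^2\rceil$. Make all nodes live and all blocks empty. Fill every list with $M$ empty assignments.
3. While there is a live non-root node, choose one, $j$, with no live children, and let $i$ be its parent.
   - For each $c\in D_i$ of positive probability:
     - form the candidates (1);
     - for all pairs, compute $\tilde G(y,y')=\operatorname{Re}\mathrm{DAS}(\mathcal I_{c,y,y'},r-1,1/M)$;
     - replace $L_i(c)$ by the $M$ candidates selected in Section 3.2.
   - Fill the lists for values of probability zero arbitrarily.
   - Add $j$ and $B_j$ to $B_i$, and remove $j$ from the live nodes.
4. Return the average of $f$ over the list at the root.

### 3.2 SELECTING REPRESENTATIVES

Center the estimated matrix:
$$\tilde C(y,y')=\tilde G(y,y')-\sum_u p_u\tilde G(u,y')-\sum_u p_u\tilde G(y,u)+\sum_{u,u'}p_up_{u'}\tilde G(u,u').$$
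Having chosen $y_1,\dots,y_t$, let $y_{t+1}$ be a candidate $y$ that minimizes $\sum_{s\le t}\tilde C(y_s,y)$. Repetitions are allowed.

**LEMMA 1 (selection)** *Let the vectors $\phi_y$ have norm at most one in a real Hilbert space, and let $\tilde G$ approximate their Gram matrix entrywise within $1/M$. Then*
$$\Big\|\frac1M\sum_{t=1}^M\phi_{y_t}-\sum_yp_y\phi_y\Big\|\le\sqrt{8/M}.$$

## 4 PROPERTIES

Complete proofs of all statements follow the references.

**Accuracy.** Every step replaces one probability distribution by another, so the errors of the steps simply add.

**THEOREM 1 (accuracy)** *On every unit instance, DAS returns $\hat I$ with $|\hat I-I|\le\varepsilon$.*

**Complexity.** A run makes polynomially many recursive calls, and the recursion has depth less than $r$.

**THEOREM 2 (size and complexity)** *DAS keeps $O(n^2/\varepsilon^2)$ representatives per abstract state of its input instance. For every fixed $r$ it runs in time $\mathrm{poly}(N,1/\varepsilon)$.*

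The degree of this polynomial grows rapidly with $r$, because each recursive call needs about the square of its caller's accuracy.

The two theorems already give certified bounds. If a model of bounded arity is written as $U\,q(x)\prod_\alpha\psi_\alpha(x)$, with $q$ tree-structured and $0\le\psi_\alpha\le1$, then $Z$ lies within $\varepsilon U$ of $U\hat I$.

They also give a search algorithm. If more than an $\varepsilon$ fraction of assignments satisfy a constraint network of fixed arity $r\ge2$, the final list contains a solution. Here the domains may grow with the input.

## 5 ON MATCHING IMPORTANCE SAMPLING

The bound $U$ can be exponentially loose even when importance sampling works well. Complex factors avoid this loss. For real $\theta$, the function $W^{i\theta}$ is a product of local factors of modulus one, however large the weights are. DAS can therefore compute the Fourier transform of the log-weight, and from it the distribution of the estimator.

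**THEOREM 3 (importance sampling)** *Fix $r$. The input is a nonnegative model of arity at most $r$, a Bayesian network $q$ with a tree decomposition of width $w$ of its moral graph, and a number $K$. In time $\mathrm{poly}(N,d^{w+1},K,1/\varepsilon)$ one can deterministically compute $Z^*$ such that, for all $0\le a\le b$,*
$$\Pr[a\le\hat Z_K\le b]\ge\tfrac23\quad\Longrightarrow\quad \frac a{1+\varepsilon}\le Z^*\le b.$$

For example, suppose $W$ is unbiased and has relative variance at most $\sigma^2$. Chebyshev's inequality with $K=\lceil3\sigma^2/\varepsilon^2\rceil$ gives deterministic relative error at most $2\varepsilon$.

The theorem does not cover proposals of unbounded treewidth, which include general mini-bucket proposals. Some restriction is to be expected.

**PROPOSITION 1 (general proposals)** *Suppose the guarantee of Theorem 3 can be achieved in time $\mathrm{poly}(N,K,1/\varepsilon)$ for $r=3$ and all Bayesian network proposals with at most two parents per variable. Then promise-BPP equals promise-P.*

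A Fourier argument also handles sharp thresholds, even when the coefficients are exponentially large.

**THEOREM 4 (thresholds)** *Fix $r$. Let $P=\sum_\alpha P_\alpha$ be a sum of integer tables of arity at most $r$, with entries written in binary, and let $q$ be tree-structured. Then $\Pr_q[P\ge0]$ can be computed within additive error $\varepsilon$ in deterministic time $\mathrm{poly}(N,1/\varepsilon)$.*

This includes polynomial threshold functions of degree $r$ on the Boolean cube.

## 6 RELATIVE ERROR WITHOUT DEGREE BOUNDS

We now turn to models on which importance sampling from a product proposal can have exponential variance. The interpolation method [Barvinok, 2016] recovers $\log Z$ from logarithmically many Taylor coefficients, provided that $Z$ has no complex zeros near a path. Computing the $m$th coefficient by enumerating connected subgraphs costs $\Delta^{O(m)}$.

We instead write the coefficient as a sum of $2^{O(m)}$ unit instances. The variables of each instance range over *locations in the original model*. Their domains are large and their primal graph can be dense, and DAS allows both.

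**THEOREM 5 (zero-free models)** *Fix $r$, $B$ and $0<\delta\le1$. Let $p$ be a product distribution, and let $H=\sum_\alpha h_\alpha$ be a sum of real tables with nonempty scopes of size at most $r$. Assume that*
$$\sum_{\alpha\ni v}\|h_\alpha\|_\infty\le B\quad\text{for every variable }v,$$
*and that $Z(z)=E_p[e^{zH}]$ has no zero within distance $\delta$ of $[0,1]$. Then $Z(1)$ has an FPTAS whose exponent depends only on $r$, $B$ and $\delta$.*

Unary potentials are absorbed into $p$ and are unrestricted.

**COROLLARY 1** *In the setting of Theorem 5, the zero-free assumption can be dropped in each of these cases.*

*(a) The arity $r$ is fixed and $B\le2^{-3r-3}$, with arbitrary domains.*

*(b) The model is an Ising model, $H=\sum_{i<j}J_{ij}x_ix_j$ with $x_i=\pm1$ and $p>0$. For a fixed $0<\delta<1$ it satisfies $\sum_{j\ne i}|J_{ij}|\le1-\delta$ for all $i$.*

The hard-core partition function of a graph $G$ is $Z_G(\lambda)=\sum_A\lambda^{|A|}$, summed over independent sets $A$. Its uniqueness threshold is $\lambda_c(\Delta)=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$.

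**THEOREM 6 (hard-core model)** *Fix $0<\delta<1$. There is an FPTAS for $Z_G(\lambda)$ on all inputs where $G$ has maximum degree at most $\Delta$, $\Delta\ge3$, and $0\le\lambda\le(1-\delta)\lambda_c(\Delta)$. Its exponent depends only on $\delta$.*

The threshold cannot be raised. For fixed $\Delta\ge3$ and $\lambda>\lambda_c(\Delta)$, even a randomized scheme would imply NP = RP [Sly and Sun, 2014].

## 7 CONCLUSION

For models of bounded arity and proposals of bounded treewidth, importance sampling has at most a polynomial advantage over deterministic search. A small probe does not require similar nodes. It is enough to preserve one average in each abstract state, and the information needed to do so comes from models of lower arity.

Our bounds establish polynomial time, and we make no claim of practical speed. We leave open whether the exponent can be made independent of the arity, and whether the method extends to wide factors such as clauses and noisy-ORs.

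## SUPPLEMENTARY MATERIALS - ACCURACY AND COMPLEXITY

**Proof of Lemma 1.** Let $\mu=\sum_yp_y\phi_y$ and $e_t=\sum_{s\le t}(\phi_{y_s}-\mu)$. The entry $\tilde C(y,y')$ is within $4/M$ of $\langle\phi_y-\mu,\phi_{y'}-\mu\rangle$.

By construction, $\sum_{y'}p_{y'}\tilde C(y,y')=0$ for every $y$. The minimum in the selection rule is therefore at most zero, so $\langle e_t,\phi_{y_{t+1}}-\mu\rangle\le4t/M$. Since $\|\phi_y-\mu\|\le2$,
$$\|e_{t+1}\|^2\le\|e_t\|^2+8t/M+4.$$
Summing over $0\le t<M$ gives $\|e_M\|^2\le8M$. Dividing by $M^2$ proves the lemma. □

**Proof of Theorem 1.** We use induction on $r$. In the cases of line 1, variable elimination on the tree is exact. Otherwise, consider a step that absorbs $j$ into $i$, and a value $c$ of positive probability.

*The recursive instances.* Under $\hat q$, the pairs $(X_k,J_k)$ form a Markov random field on the live tree. This remains true after summing out the leaf $j$ and the index $J_i$, and after conditioning on $X_i=c$. Root the resulting tree at $i$, which now has one value. Its conditional tables follow from Bayes' rule, with rows of probability zero filled arbitrarily.

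For each $\alpha$ that meets $C$, take the factor
$$\psi_\alpha(c,y,\xi)\,\overline{\psi_\alpha(c,y',\xi)}.$$
Its modulus is at most one. At most $r-1$ variables of $\alpha$ lie outside $C$, and each is determined by a single pair $(X_k,J_k)$. These factors therefore define a unit instance $\mathcal I_{c,y,y'}$ of arity at most $r-1$. By induction, $|\tilde G-G|\le1/M$ entrywise.

*One step.* Let $g(\xi)$ be the product of the factors that do not meet $C$. Then $f=\phi_yg$ and $|g|\le1$.

Before the step, conditionally on $X_i=c$, the candidate $y$ has law $p$ and is independent of $\xi$. After the step it is uniform on $y_1,\dots,y_M$ and is still independent of $\xi$. The joint law of $(X_i,\xi)$ does not change. So the conditional expectation of $f$ changes by
$$E\Big[g(\xi)\Big(\frac1M\sum_t\phi_{y_t}(\xi)-\sum_yp_y\phi_y(\xi)\Big)\ \Big|\ X_i=c\Big].$$

Regard the complex functions of $\xi$ as a real Hilbert space with the inner product in (2). By Cauchy–Schwarz and Lemma 1, the change has modulus at most $\sqrt{8/M}$. Averaging over $c$ gives the same bound for the change in $E_{\hat q}f$.

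*All steps.* Initially $\hat q=q$. After $n$ steps, $E_{\hat q}f$ is the returned value. The total error is at most $n\sqrt{8/M}\le\varepsilon$. □

**Proof of Theorem 2.** Each abstract state has at most $dM^2$ candidates. A run therefore makes at most $nd(dM^2)^2$ direct recursive calls.

Each called instance has at most $n$ non-root nodes, domains of size at most $dM$, and no more factors than its caller. Its factor entries are products of two input entries, one of them conjugated. Its conditional probabilities come from marginals of $q$ and from the uniform indices. These marginals have polynomial bit length, because the product of all input denominators is a common denominator for them. Lists hold only domain values, so no numbers grow from one step to the next.

For fixed $r$, each called instance thus has size $\mathrm{poly}(N,M)$ and is constructed in that time. It is solved to accuracy $1/M$. Selection also takes polynomial time. Induction on $r$ completes the proof. □

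## SUPPLEMENTARY MATERIALS - IMPORTANCE SAMPLING AND THRESHOLDS

**Proof of Theorem 3.** Under $q$, the assignments to the bags of the tree decomposition have a tree-structured distribution. Junction tree inference computes its tables exactly. Read each original variable from one fixed bag that contains it, and each table of $q$ from a bag that contains its scope.

On the support of $q$, the weight $W$ is then a product of $m\le N$ nonnegative terms of arity at most $\max(r,1)$. These are the model's factors and the reciprocals of the proposal's tables. We set the reciprocal of a zero entry to zero.

Let $\gamma=1+\varepsilon/(2(m+K))$, so that $\gamma^{m+K}\le1+\varepsilon$. Round every positive entry of these terms down to an integer power of $\gamma$. When $W(x)>0$, let $S(x)$ be the sum of the $m$ exponents. Then $|S|\le R$ for a computable integer $R=\mathrm{poly}(N,K,1/\varepsilon)$.

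With $Q=2R+1$ and $|s|\le R$, Fourier inversion gives
$$\Pr[W>0,\ S=s]=\frac1Q\sum_{t=0}^{Q-1}e^{-2\pi its/Q}\,E\big[\mathbf 1_{W>0}\,e^{2\pi itS/Q}\big].$$
Each expectation on the right is the value of a unit instance. The one with $t=0$ also gives $\Pr[W=0]$. Apply DAS with a sufficiently small inverse-polynomial error, replace negative estimates by zero, and normalize. This yields the law of the rounded weight within total variation distance $1/(10K)$.

Now add $K$ independent rounded weights one at a time, rounding each positive partial sum down to a power of $\gamma$. Call the result $KT$. Then
$$\hat Z_K/(1+\varepsilon)\le T\le\hat Z_K.$$
The partial sums take polynomially many values. Dynamic programming from the estimated law therefore gives the law of $T$ within total variation distance $1/10$. Let $Z^*$ be a median of the computed law.

Each of the events $T\le Z^*$ and $T\ge Z^*$ has true probability at least $2/5$. Each therefore meets the event $a\le\hat Z_K\le b$ whenever that event has probability at least $2/3$. The first intersection gives $a/(1+\varepsilon)\le Z^*$, and the second gives $Z^*\le b$. □

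**Proof of Proposition 1.** Given a Boolean circuit of fan-in two, let $q$ draw its inputs uniformly and evaluate its gates. Let the model consist of the tables of $q$ and the indicator that the output is 1. Then $W$ is the output bit.

For a large enough constant $K$, the estimator is within $1/20$ of the acceptance probability with probability at least $2/3$. With $\varepsilon=1/20$, the number $Z^*$ distinguishes acceptance probability at least $2/3$ from at most $1/3$. That problem is complete for promise-BPP. □

**Proof of Theorem 4.** Put $y=2P+1$. Then $1\le|y|\le Y$ for a computable $Y$ with $\log Y=O(N)$. We have
$$\mathbf 1_{P\ge0}=\frac12+\frac1\pi\int_0^\infty\frac{\sin(sy)}s\,ds.$$

Let $\Lambda$ be an integer upper bound on $\ln(400Y/\varepsilon^2)$, within a constant factor, and let $\eta=\varepsilon/(10\Lambda)$. Define $t_k=\frac\varepsilon{10Y}(1+\eta)^k$, stopping at the first $t_J\ge20/\varepsilon$. Then $t_J\le40/\varepsilon$, so $J\eta\le2\Lambda$.

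The part of the integral below $t_0$ has modulus at most $t_0Y=\varepsilon/10$. By integration by parts, the part above $t_J$ has modulus at most $2/t_J\le\varepsilon/10$.

Consider one of the remaining intervals $[t,(1+\eta)t]$. Replacing $1/s$ by $1/t$ changes its integral by at most $\eta^2$. What remains is $\eta$ times the average of $\sin(sy)$ over the interval. Choose the least $b$ with $2^b\ge Yt_J$, and replace the uniform point by
$$s=t\Big(1+\eta\sum_{l=1}^b2^{-l}u_l\Big),$$
where the $u_l$ are independent fair bits. This costs at most another $\eta^2$.

The exponent $sy$ is a sum of terms that each involve at most one bit $u_l$ and at most one scope. So $E_{x,u}e^{isy}$ is the value of a unit instance of arity at most $r+1$. Compute it within $\eta$ and take its imaginary part.

The total error in the expected integral is at most $\varepsilon/5+3J\eta^2\le\varepsilon$. The quantities $J$, $b$ and $1/\eta$ are all polynomially bounded. □

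## SUPPLEMENTARY MATERIALS - RELATIVE ERROR

We use DAS in the following unnormalized form.

**LEMMA 2 (tree sums)** *Let each node $i$ of a rooted tree have a nonnegative weight table $w_i(x_i\mid x_{pa(i)})$ whose rows sum to at most $b_i>0$. The table at the root has one row. For factors of fixed arity and modulus at most one, the sum $\sum_x\prod_iw_i\prod_\alpha\psi_\alpha$ can be computed within $\eta\prod_ib_i$ in time polynomial in the input length and $1/\eta$.*

**Proof.** Divide $w_i$ by $b_i$. Give the missing mass of each row to a new value, which is passed on to all children and on which a new unary factor vanishes. Extend the other factors by zero, add a single-valued root, and apply Theorems 1 and 2. □

The next lemma is Barvinok's interpolation, with approximate coefficients.

**LEMMA 3 (interpolation)** *Fix $\delta>0$. Let $F$ be entire with $F(0)=1$, and suppose $0<|F|\le e^A$ within distance $\delta$ of $[0,1]$, where $A\ge1$. Write $\log F(z)=\sum_{m\ge1}a_mz^m$ near zero. Suppose that $a_m$ can be computed within $\eta$ in time $\mathrm{poly}(N,2^m,1/\eta)$. Then $\log F(1)$ can be computed within $\varepsilon$ in time $\mathrm{poly}(N,A,1/\varepsilon)$.*

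**Proof.** By [Barvinok, 2016, Lemma 2.2.3], there are $\rho>1$ and a polynomial $g$, depending only on $\delta$, with $g(0)=0$ and $g(1)=1$, such that $g$ maps $|u|\le\rho$ into the open $\delta$-neighborhood of $[0,1]$. A small perturbation makes its coefficients rational.

The function $\log F(g(u))=\sum_jb_ju^j$ vanishes at zero and has real part at most $A$ on this disc. Carathéodory's coefficient inequality gives $|b_j|\le2A\rho^{-j}$. Hence $\sum_{j\le m}b_j$ is within $\varepsilon/2$ of $\log F(1)$ for some $m=O_\delta(\log(2A/\varepsilon))$.

This partial sum is a linear combination of $a_1,\dots,a_m$. Its coefficients are computable and have modulus at most $\Gamma^m$, where $\Gamma\ge1$ is the sum of the moduli of the coefficients of $g$. It suffices to take $\eta=\varepsilon/(2m\Gamma^m)$. □

**Proof of Theorem 5.** Discard zero tables, and write $\|h_\alpha\|$ for the supremum norm. We have $\sum_\alpha\|h_\alpha\|\le nB$, so $|Z(z)|\le e^{2nB}$ in the given neighborhood. By Lemma 3, it remains to approximate the coefficients $a_m$ of $\log Z(z)$.

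*An expansion.* Define the power series $\langle g\rangle=E_p[ge^{zH}]/Z(z)$. Then $ma_m$ is the coefficient of $z^{m-1}$ in $\sum_\alpha\langle h_\alpha\rangle$.

Write $x^{v\leftarrow a}$ for $x$ with $x_v$ replaced by $a$, and put $\nabla_{v,a}h(x)=h(x^{v\leftarrow a})-h(x)$. If $x\sim p$ and $a\sim p_v$ are independent, then $x^{v\leftarrow a}\sim p$. Apply this to $E_p[ge^{zH}]$ and expand $\exp(z\nabla_{v,a}H)$. For any variable $v$ we get
$$\langle g\rangle=\sum_{j\ge0}\frac{z^j}{j!}\sum_ap_v(a)\sum_{\alpha_1,\dots,\alpha_j\ni v}\Big\langle g(x^{v\leftarrow a})\prod_{l=1}^j\nabla_{v,a}h_{\alpha_l}(x)\Big\rangle. \tag{3}$$

List each scope as $(v_1(\alpha),\dots,v_r(\alpha))$, repeating a variable if necessary. We iterate (3), keeping a queue of distinct variables that includes every variable on which the current $g$ depends.

A *run* starts with $g=h_\alpha$ for some $\alpha$. This is its first *occurrence* of a factor. At each step it removes the first variable $v$ from the queue and chooses one term of (3), which introduces $j$ further occurrences. Whenever an occurrence is introduced, we go through its $r$ positions and append each variable that is not currently in the queue. The run ends when the queue is empty. At that point $g$ is a constant and $\langle g\rangle=g$.

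A run with $m$ occurrences has at most $rm$ steps. So $ma_m$ is exactly the finite sum of the contributions of the runs with $m$ occurrences.

The *shape* of such a run records the number $j$ at each step, and whether each of the $rm$ positions was appended. Writing the numbers $j$ in unary shows that there are at most $2^{(r+1)m}2^{rm}$ shapes.

*The sum for one shape.* Build a tree with two kinds of nodes.

- Each occurrence is a node whose value is a factor index $\alpha$. Unless it is the first occurrence, its parent is the queue entry whose removal introduced it.
- Each queue entry is a node whose value is a pair $(v,a)$: its variable, and the value substituted when it is removed. Its parent is the occurrence that appended it.

Give the nodes the following weights.

| Node | Weight | Row sum at most |
|---|---|---|
| First occurrence | $\lVert h_\alpha\rVert$ | $nB$ |
| Entry appended at position $l$ of $\alpha$ | $p_v(a)\,\mathbf 1[v=v_l(\alpha)]$ | $1$ |
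| Occurrence below the entry $(v,a)$ | $2\lVert h_\alpha\rVert\,\mathbf 1[v\in\alpha]$ | $2B$ |

The shape determines which entries are in the queue at every moment. Two things remain to be expressed as factors: that an assignment has this shape, and the value of its final constant.

First, position $l$ of an occurrence $\alpha$ is appended exactly when
$$\chi=\prod_{e\text{ in the queue}}\mathbf 1[v_e\ne v_l(\alpha)]$$
equals one. For each position we multiply by $\chi$ or by $1-\chi$, as the shape requires. The assignments of nonzero weight that survive are precisely the runs of this shape with nonzero weight. Expanding the terms $1-\chi$ gives at most $2^{rm}$ signed products of pairwise indicators.

Second, consider an occurrence $\alpha$ in such a run, just after its positions have been processed. Each of its variables is carried by exactly one entry in the queue. That entry supplies the value later substituted for the variable in this occurrence.

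For every $r$-tuple of entries then in the queue, introduce one factor. If the tuple's variables are $(v_1(\alpha),\dots,v_r(\alpha))$ and its values define an assignment $b$ to the scope, the factor equals
$$\nabla_{v,a}h_\alpha(b)\big/\big(2\|h_\alpha\|\big),$$
where $(v,a)$ is the value of the occurrence's parent. For the first occurrence use $h_\alpha(b)/\|h_\alpha\|$ instead. In all other cases the factor equals one.

In a run, exactly one tuple matches for each occurrence. These factors, together with the weights, therefore give the contribution of the run, apart from the constant $\prod1/j!\le1$ fixed by the shape. Each factor has modulus at most one and arity at most $r+2$.

*Conclusion.* We have written $ma_m$ as a combination of at most $2^{(3r+1)m}$ tree sums, with coefficients of modulus at most one. Each tree sum has size $\mathrm{poly}(N,m)$ and satisfies $\prod_ib_i=nB(2B)^{m-1}$. Lemma 2 gives $a_m$ within $\eta$ in time $\mathrm{poly}(N,2^m,1/\eta)$. □

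**Proof of Corollary 1.** (a) The expansion above does not use the zero-free assumption, and it gives $|a_m|\le n(2^{3r+2}B)^m$. If $B\le2^{-3r-3}$, the series converges for $|z|<2$. By the identity theorem, $Z(z)$ equals its exponential there and so has no zero in that disc.

(b) Barvinok and Barvinok [2021, Theorem 1.1] prove the following. Let $0<\theta<1$, and suppose that for every $i$,
$$\sum_{j\ne i}|\operatorname{Re}c_{ij}|\le1-\theta,\qquad\sum_{j\ne i}|\operatorname{Im}c_{ij}|\le\theta^2/10,\qquad|\operatorname{Im}b_i|\le\theta^2/10.$$
Then $\sum_{x\in\{\pm1\}^n}\exp\big(\sum_{i<j}c_{ij}x_ix_j+\sum_ib_ix_i\big)\ne0$.

Take $\theta=\delta/2$, $c_{ij}=zJ_{ij}$, and the real fields $b_i$ that represent $p$. The conditions hold for all $z$ within $\delta^2/40$ of $[0,1]$. Now apply Theorem 5 with $r=2$ and $B=1$. □

For Theorem 6 we need a zero-free region that is uniform in the degree. Regions of this kind are due to [Peters and Regts, 2019] for fixed degree and [Bencs et al., 2021] in the limit of large degree. We prove the form that we use.

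**LEMMA 4 (uniform zero-free region)** *For every $0<\Lambda_0<e$ there are $\theta>0$ and $\Delta_0$ with the following property. If $\Delta\ge\Delta_0$, $G$ has maximum degree at most $\Delta$, and $\Lambda$ is within $\theta$ of $[0,\Lambda_0]$, then $Z_G(\Lambda/\Delta)\ne0$.*

**Proof.** Choose $\eta>0$ with $\Lambda_0e^\eta<3$ and $24\eta^2<1-\Lambda_0/e$. The set
$$\Omega=\{a+ib:\ -\eta\le a\le3,\ |b|\le\eta(1+a)\}$$
is compact and convex, and it contains zero.

Let $\Lambda\in[0,\Lambda_0]$ and $y=a+ib\in\Omega$, and put $t=\Lambda e^{-a}\in[0,3)$. The real part of $\Lambda e^{-y}$ is $t\cos b\in[0,3)$. We have $ta\le\Lambda_0/e$ and $t(1-\cos b)\le24\eta^2$. So the imaginary part has modulus at most
$$\eta t(1+a)\le\eta(t+\Lambda_0/e)<\eta(1+t\cos b).$$
Thus $\Lambda e^{-y}$ lies in the interior of $\Omega$. By compactness, for small $\theta$ and large $\Delta_0$, the map
$$\Phi(y)=\Delta\log(1+\Lambda e^{-y}/\Delta)$$
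is well defined and sends $\Omega$ into $\Omega$ for all permitted $\Lambda$ and $\Delta$.

We show by induction on the number of vertices that $Z_G\ne0$ and that, for each vertex $v$, $Z_G/Z_{G-v}=e^{y/\Delta}$ for some $y\in\Omega$. The empty graph has $Z=1$. Let $N[v]$ be the closed neighborhood of $v$. Deleting the neighbors of $v$ one at a time gives
$$Z_{G-N[v]}/Z_{G-v}=e^{-\bar y},$$
where $\bar y$ is $1/\Delta$ times a sum of at most $\Delta$ points of $\Omega$. Since $\Omega$ is convex and contains zero, $\bar y\in\Omega$. Hence
$$Z_G/Z_{G-v}=1+\Lambda e^{-\bar y}/\Delta=e^{\Phi(\bar y)/\Delta},$$
which completes the induction. □

**Proof of Theorem 6.** Put $\Lambda_0=(1-\delta/2)e$. Since $\Delta\lambda_c(\Delta)\to e$, there is $\Delta_1$, depending only on $\delta$, such that for $\Delta\ge\Delta_1$ we have $\lambda\Delta\le\Lambda_0$ and Lemma 4 applies. For the finitely many smaller degrees we use [Weitz, 2006], which gives an FPTAS for fixed $\Delta$ and $\lambda\le(1-\delta)\lambda_c(\Delta)$.

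Now let $\Delta\ge\Delta_1$, and let $n$ be the number of vertices. The function $F(z)=Z_G(z\lambda)$ is nonzero in a neighborhood of $[0,1]$ that depends only on $\delta$, and there $|F|\le e^{O(n)}$. By Lemma 3, it remains to approximate the coefficients $a_m$ of $\log F$.

For a list $S$ of distinct, pairwise nonadjacent vertices, let
$$\rho(S)=\frac1{F(z)}\sum_{A\supseteq S}(z\lambda)^{|A|},$$
summed over independent sets. Set $\rho(S)=0$ for all other lists. Then $\rho(\emptyset)=1$, and $ma_m$ is the coefficient of $z^m$ in $\sum_v\rho(v)$.

Deleting $v$ maps the independent sets that contain $v$ bijectively onto those that avoid $N[v]$. Inclusion–exclusion over $N[v]$ then gives the Kirkwood–Salsburg identity [Ruelle, 1969]:
$$\rho(v,S)=z\lambda\prod_{u\in S}\mathbf 1[u\notin N[v]]\ \sum_{j\ge0}\frac{(-1)^j}{j!}\sum_{u_1,\dots,u_j\in N[v]}\rho(S,u_1,\dots,u_j).$$

Iterate this identity from $\rho(v)$. The terms of order $z^m$ are those whose list becomes empty after exactly $m$ steps. Group them by the sequence $(j_1,\dots,j_m)$. It sums to $m-1$, so there are at most $4^m$ such sequences.

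Each sequence defines a rooted tree on the $m$ list entries, in which the children of an entry are the entries appended when it is removed. It also fixes which entries are in the list at each step. The corresponding term is $\lambda^m\prod_i(-1)^{j_i}/j_i!$ times a tree sum with the following data.

- The variables range over the vertices of $G$.
- The root has weight one on each vertex, so its row sum is $n$.
- A child $u$ of $v$ has weight $\mathbf 1[u\in N[v]]$, so its row sums are at most $\Delta+1$.
- The factors are the pairwise indicators in the identity.

Since $\lambda(\Delta+1)<6$, Lemma 2 computes this term within $\eta\,n6^m$ in time $\mathrm{poly}(N,m,1/\eta)$. Summing over the sequences and rescaling $\eta$ gives $a_m$ within $\eta$ in time $\mathrm{poly}(N,2^m,1/\eta)$, as Lemma 3 requires. □
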